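\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\ee}{\mathbf e}
\newcommand{\e}{\varepsilon}
\newcommand{\oD}{\overline D}
\newcommand{\Kn}{\mathrm{Kn}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title{Space--angle ranks in stationary radiative transfer:\\
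Weyl laws for smooth uniformly convex domains\\ and simple polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank solvers for the radiative transfer equation (RTE) separate position from direction, and their cost is governed by the singular values $\sigma_j$ of the solution. We determine the asymptotics of these singular values for the stationary RTE in dimension $d\ge2$ with smooth coefficients and source, anisotropic non-multiplying scattering, and vacuum inflow. On a smooth uniformly convex domain $j^{(d+4)/(2d-2)}\sigma_j$ converges, and on a simple convex polytope $j^{d/(d-1)}\sigma_j$ converges. Both limits are given explicitly in terms of the total emission on the boundary, and they are positive for positive sources. For such sources, the smallest rank that achieves an $L^2$-error $\e$ in three dimensions is asymptotic to a constant times $\e^{-4/5}$ and $\e^{-1}$, respectively. On the smooth domains, spherical harmonics are then optimal up to a constant factor. On the polytopes they need at least order $\e^{-2}$ terms, and we construct angular spaces that depend only on the domain and attain the optimal order. A weaker algebraic lower bound for the rank holds on every bounded $C^2$ domain, for bounded measurable data with a uniformly positive source.
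\end{abstract}

\noindent\textbf{Key words.} radiative transfer, low-rank approximation, singular value asymptotics, grazing set, spherical harmonics, hyperbolic cross

\medskip
\noindent\textbf{AMS subject classifications.} 65F55, 41A46, 35Q49, 35P20, 47B06

\section{Introduction}
The transport of photons or neutrons through a scattering body $D\subset\R^d$ is described by an intensity $\varphi(x,s)$, where $x$ is a position and $s$ is a direction in the unit sphere $S\subset\R^d$. For a stationary, monochromatic field in a body surrounded by vacuum, the intensity solves the radiative transfer equation (RTE)
\begin{align}
s\cdot\nabla\varphi(x,s)+\sigma_t(x)\varphi(x,s)&=\int_S k(x,s,s')\varphi(x,s')\,ds'+q(x,s)&&\text{on }D\times S,\label{eq:RTE}\\
\varphi(x,s)&=0&&\text{for }x\in\partial D,\ s\cdot n(x)<0.\label{eq:bc}
\end{align}
The data are the attenuation $\sigma_t$, the scattering kernel $k$ and the source $q$, and $n$ is the outer unit normal.

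Because the phase space has dimension $2d-1$, there is much interest in approximations
\begin{equation}\label{eq:lowrank}
\varphi(x,s)\approx\sum_{j=1}^r v_j(x)\,w_j(s)
\end{equation}
with few terms. The $P_N$ method fixes the $w_j$ as spherical harmonics. Low-rank methods adapt them to the solution; see \cite{PMF20,EKKMQ24} for time-dependent problems and \cite{BBS24,GP26,HEGP26} for stationary ones. Every method of the form \eqref{eq:lowrank} is limited by $r(\e)$, the smallest number of terms that allows an error $\e$ in $L^2(D\times S)$. This number is determined by the singular values $\sigma_j$ of $\varphi$.

Bachmayr, Bardin and Schlottbom \cite{BBS24} obtained a rigorous low-rank solver for slab geometry. Building on \cite{BS17}, they show that its iterates have quasi-optimal ranks whenever the singular values of the preconditioned solution decay algebraically or exponentially. The actual decay is left open there. It becomes the decisive question in higher dimensions, where compression is needed most and where effective ranks of $30$--$45\%$ of the full rank have been reported \cite{GP26}.

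Existing estimates do not answer this question. Sobolev regularity yields upper bounds for singular values \cite{GH14}, but it gives no lower bound for an individual function, so it cannot show whether an adapted basis is better than a fixed one. Liu and Su \cite{LS26} bound the rank of a two-dimensional phonon model uniformly in the Knudsen number. They separate only the polar angle and keep the azimuth with the spatial variables. Ren, Zhao and Zhong \cite{RZZ19} prove lower bounds for separating the two spatial arguments of the kernels in an integral form of the RTE. We know of no earlier determination of the decay of $\sigma_j$ for \eqref{eq:RTE}--\eqref{eq:bc} with $d\ge2$.

In this paper we find the exact asymptotics, including the constant, for smooth data and two classes of domains (Theorems~\ref{thm:curved} and~\ref{thm:polytope}). Scattering may be anisotropic and conservative, and the optical thickness is arbitrary. For a positive source the orders are as follows.
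\begin{center}
\begin{tabular}{lccc}
\toprule
domain & $\sigma_j$ & $r(\e)$ & spherical harmonics needed\\
\midrule
smooth, uniformly convex & $j^{-\frac{d+4}{2(d-1)}}$ & $\e^{-\frac{2(d-1)}5}$ & $\asymp\e^{-\frac{2(d-1)}5}$\\[4pt]
simple convex polytope & $j^{-\frac d{d-1}}$ & $\e^{-\frac{2(d-1)}{d+1}}$ & $\gtrsim\e^{-(d-1)}$\\
\bottomrule
\end{tabular}
\end{center}
Thus the rank grows algebraically even for constant coefficients, and the shape of the boundary decides whether low-rank approximation improves on the order of $P_N$. In the first case it does not. In a three-dimensional box it lowers the number of angular functions from at least $\e^{-2}$ to $\e^{-1}$, and this order is already attained by an explicit system that is independent of the data.

The proofs rest on the Birman--Solomyak theory of singular value asymptotics \cite{BS77,BS87}. The overall strategy is to isolate the leading singularity of a kernel and reduce it to a pseudodifferential operator. It is the one that Sobolev \cite{S22} used for the one-particle density matrix of an atom. The singularities that occur here are different. On a curved boundary the rank comes from grazing rays. They lead to a family of Funk-type transforms, indexed by the distance to the boundary, which couple opposite directions. In a polytope the leading term comes from rays through the vertices. Its symbol is unbounded because of the edges, and we control it by hyperbolic cross estimates in logarithmic angular coordinates.

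Section~\ref{sec:setting} fixes the setting and collects tools. Section~\ref{sec:regularity} proves the boundary regularity needed to treat scattering. The two Weyl laws are established in Sections~\ref{sec:curved} and~\ref{sec:polytope}. Section~\ref{sec:consequences} draws the consequences for ranks and treats the diffusive scaling and rough media. Section~\ref{sec:conclusion} lists what remains open.

\section{Integral formulation and singular value estimates}\label{sec:setting}
Throughout, $d\ge2$ and $m:=d-1$, and $ds$ is the surface measure on $S$. For $m=1$, an integral over $S\cap s^\perp$ is a sum over two points. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $D$, the data, fixed auxiliary functions and the number of derivatives taken. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$.

\subsection{Integral formulation}
\begin{assumption}\label{ass}
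The domain $D$ is bounded, open and convex. The functions $\sigma_t$, $k$ and $q$ are real and $C^\infty$ up to the boundary, and
\begin{equation}\label{eq:subcritical}
k\ge0,\qquad \int_Sk(x,s,s')\,ds'\le\sigma_t(x).
\end{equation}
\end{assumption}
We call $D$ \emph{smooth and uniformly convex} if $\partial D$ is $C^\infty$ with positive definite second fundamental form. A convex polytope is \emph{simple} if every vertex lies on exactly $d$ facets. Convex polygons, boxes and simplices are simple.

The backward exit time and the attenuation factor are
\[
\tau(x,s):=\sup\{\ell\ge0:[x,x-\ell s]\subset\oD\},\qquad
E(x,y):=\exp\Bigl(-|x-y|\int_0^1\sigma_t(y+\lambda(x-y))\,d\lambda\Bigr).
\]
Let $\cK$ be the scattering operator in \eqref{eq:RTE}, and let
\[
(\cL f)(x,s):=\int_0^{\tau(x,s)}E(x,x-\ell s)f(x-\ell s,s)\,d\ell .
\]
We understand \eqref{eq:RTE}--\eqref{eq:bc} as $\varphi=\cL(\cK\varphi+q)$. By \eqref{eq:subcritical}, the positive operator $\cL\cK$ has norm at most $1-\exp(-\|\sigma_t\|_\infty\operatorname{diam}D)<1$ on bounded functions. Hence there is a unique bounded solution. Its \emph{total emission} $Q:=q+\cK\varphi$ satisfies
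\begin{equation}\label{eq:Q}
\varphi=\cL Q,\qquad Q=q+\cA Q,\qquad \cA:=\cK\cL .
\end{equation}
The powers of $\cA$ decay geometrically in the supremum norm, and polar coordinates give
\begin{equation}\label{eq:peierls}
(\cA f)(x,s)=\int_D k(x,s,\omega)E(x,y)f(y,\omega)\frac{dy}{|x-y|^{m}},\qquad\omega=\frac{x-y}{|x-y|}.
\end{equation}

\begin{remark}\label{rem:positive}
If $q\ge0$, then $Q\ge q+\cA q+\cA^2q$. Therefore $Q>0$ on $\oD\times S$ if $q>0$ there. The same holds if $q\ge0$, $q\not\equiv0$ and $k>0$. Indeed, $\cA q(x,\cdot)$ is then positive for $x$ in an open set, so $\cA^2q>0$ everywhere.
\end{remark}

\subsection{Singular values}
We identify $f\in L^2(D\times S)$ with the integral operator $L^2(S)\to L^2(D)$ whose kernel is $f$. Its best approximation of rank $r$ has error $\err_r(f)=(\sum_{j>r}\sigma_j(f)^2)^{1/2}$, and
\[
r(\e):=\min\{r:\err_r(\varphi)\le\e\}.
\]
The orthogonal projection onto spherical harmonics of degree at most $N$ is denoted by $\Pi_N$. Its rank is $\asymp N^m$. For a compact operator $T$ and $p>0$, put
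\[
\Delta_p(T):=\limsup_{j\to\infty}j\sigma_j(T)^p,\qquad \underline\Delta_p(T):=\liminf_{j\to\infty}j\sigma_j(T)^p .
\]
We use two known results. The first follows from Ky Fan's inequality; see \cite[\S11.6]{BS87}.

\begin{lemma}\label{lem:perturb}
Let $\Delta_p(T)$ and $\Delta_p(T')$ be finite. Then
\[
\bigl|\Delta_p(T)^{\frac1{p+1}}-\Delta_p(T')^{\frac1{p+1}}\bigr|\le\Delta_p(T-T')^{\frac1{p+1}}<\infty,
\]
and the same holds with $\underline\Delta_p$ in both terms on the left.
\end{lemma}
In particular, operators with $\Delta_p=0$ do not affect the asymptotics. We call them \emph{negligible}. The second result is the Weyl law of Birman and Solomyak \cite{BS77}, in the form given in \cite[(1.7)]{P21}. It does not require ellipticity.

\begin{theorem}\label{thm:BS}
Let $P$ be a classical pseudodifferential operator of order $-a<0$ on a Hermitian vector bundle over a closed $m$-dimensional Riemannian manifold $\mathcal M$, with principal symbol $\mathfrak p$. Then
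\[
\lim_{j\to\infty}j\sigma_j(P)^{m/a}=\frac1{m(2\pi)^m}\int_{S^*\mathcal M}\tr|\mathfrak p|^{m/a},
\]
where $S^*\mathcal M$ is the unit cosphere bundle.
\end{theorem}

Remainders will be estimated by the next lemma.

\begin{lemma}\label{lem:elementary}
\emph{(i)} If $f\in L^2(D;H^a(S))$, then $\sigma_j(f)=O(j^{-1/2-a/m})$. If $T:L^2(S)\to H^a(S)$ is bounded, then $\sigma_j(T)=O(j^{-a/m})$ as an operator on $L^2(S)$.

\emph{(ii)} Let $0<p<2$ and $f=\sum_\iota c_\iota\otimes h_\iota$, where $(h_\iota)$ is a Bessel sequence in $L^2(S)$ and $\|c_\iota\|_{L^2(D)}\le b_\iota$. Put $\cN(\lambda):=\#\{\iota:b_\iota>\lambda\}$. If $\cN(\lambda)\le A\lambda^{-p}$ for all small $\lambda$, then for these $\lambda$
\[
\Bigl\|\sum_{b_\iota\le\lambda}c_\iota\otimes h_\iota\Bigr\|^2\le CA\lambda^{2-p}.
\]
Moreover, $\Delta_p(f)\le C\limsup_{\lambda\to0}\lambda^p\cN(\lambda)$. Here $C$ depends only on $p$ and the Bessel bound.
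\end{lemma}
\begin{proof}
Monotonicity of the singular values gives $\sigma_{2r}(f)\le r^{-1/2}\err_r(f)$. Part (i) then follows by truncating with $\Pi_N$. For (ii), the Bessel property bounds the squared norm by a multiple of $\sum_{b_\iota\le\lambda}b_\iota^2\le\int_0^\lambda2\mu\,\cN(\mu)\,d\mu$, which gives the first claim. Choosing $\lambda=(A/r)^{1/p}$ yields $\err_r(f)^2\le Cr\lambda^2$. Hence $\sigma_{2r}(f)\le C(A/r)^{1/p}$.
\end{proof}

\section{Tangential regularity of the total emission}\label{sec:regularity}
In the presence of scattering, $Q$ is in general not smooth up to the boundary. It does, however, remain regular under tangential differentiation. Results of this type are classical for weakly singular integral equations \cite{Pi80,V93}. We give a short proof that covers angle-dependent unknowns and corners. A vector field $V\in C_c^\infty(\R^d;\R^d)$ is called \emph{admissible} if its flow maps $D$ onto itself.

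\begin{proposition}\label{prop:regularity}
Let Assumption~\ref{ass} hold, let $V_1,\dots,V_j$ be admissible, and let $i\ge0$. Then $V_1\cdots V_j\nabla_s^iQ$, with the derivatives taken along the flows, exists and is continuous on $\oD\times S$. It is H\"older continuous of exponent $1/2$ in $x$, uniformly in $s$.
\end{proposition}
\begin{proof}
Fix $l\ge\max\{i,j+2\}$. Let $Y$ be the Banach space of measurable functions on $\oD\times S$ that are bounded in $C^l(S)$ uniformly in $x$. Let $X\subset Y$ be the Banach space of functions whose $s$-derivatives up to order $l$ are uniformly $1/2$-H\"older in $x$.

For $\theta\in\R^j$ near $0$, let $\Phi_\theta=\Phi^j_{\theta_j}\circ\dots\circ\Phi^1_{\theta_1}$ be the composition of the flows, and let $\Phi_\theta^*f(x,s):=f(\Phi_\theta x,s)$. Put $z:=\Phi_\theta x-\Phi_\theta y$. By \eqref{eq:peierls}, the operator $\cA_\theta:=\Phi_\theta^*\cA(\Phi_\theta^*)^{-1}$ is given by $\cA_\theta f=\int_DF\,dy$, where
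\[
F=k\bigl(\Phi_\theta x,s,\tfrac z{|z|}\bigr)\,E(\Phi_\theta x,\Phi_\theta y)\,f\bigl(y,\tfrac z{|z|}\bigr)\,|z|^{-m}\det\nabla\Phi_\theta(y).
\]
We have $|z|\asymp|x-y|$, $|\partial_\theta^\beta z|\lesssim|x-y|$ and $|\nabla_x\partial_\theta^\beta z|\lesssim1$. Each derivative in $x$ or $\theta$ costs at most one angular derivative of $f$, and derivatives in $s$ fall only on $k$. Thus, for all $i'\ge0$,
\[
|\nabla_x^a\partial_\theta^\beta\nabla_s^{i'}F|\lesssim\|f\|_Y|x-y|^{-m-a},\qquad a\le1,\quad|\beta|\le j+1.
\]
For $|x-x'|=h$, split the $y$-integral at $|y-x|=2h$. This shows that $\partial_\theta^\beta\nabla_s^{i'}\cA_\theta f$ has modulus of continuity $\lesssim\|f\|_Yh(1+|\log h|)$ in $x$. Hence the operators $\partial_\theta^\beta\cA_\theta:Y\to X$ are uniformly bounded. By Taylor's formula, $\theta\mapsto\cA_\theta$ is $C^j$ in the operator norm of $X$.

The operator $\cA$ maps bounded functions to $Y$ and maps $Y$ to $X$. Its powers therefore also decay geometrically on $X$. So $Q\in X$, and $I-\cA_\theta$ is invertible on $X$ for small $\theta$. By \eqref{eq:Q}, the map
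\[
\theta\mapsto\Phi_\theta^*Q=(I-\cA_\theta)^{-1}\Phi_\theta^*q
\]
is $C^j$ with values in $X$. Applying $\partial_{\theta_1}\cdots\partial_{\theta_j}$ at $\theta=0$ proves the claim.
\end{proof}

Fields supported in $D$ are admissible, so $Q$ is smooth in $D\times S$. If $\partial D$ is smooth, the restriction of $Q$ to $\partial D\times S$ is smooth as well.

\section{Singular values on smooth uniformly convex domains}\label{sec:curved}
In this section Assumption~\ref{ass} holds and $D$ is smooth and uniformly convex. In a collar $0<\rho<\rho_0$ of the boundary we write $x=b-\rho n(b)$ with $b\in\partial D$, and we set
\[
t:=s\cdot n(b),\qquad \kappa=\kappa(b,s):=\mathrm{II}_b\bigl(s-tn(b),s-tn(b)\bigr),\qquad w:=(t^2+\rho)^{1/2}.
\]
Here $\mathrm{II}_b$ is the second fundamental form. Its determinant, the Gauss curvature, is denoted by $G(b)$. Outside the collar we put $w:=1$. We fix an even function $\chi\in C_c^\infty(-\frac12,\frac12)$ that equals $1$ near $0$. Then $\kappa\asymp1$ wherever $\chi(t)\ne0$.

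\subsection{The grazing singularity}
Let $\cS^a$ be the class of measurable functions on $D\times S$ that are smooth in $s$ and satisfy $|\nabla_s^if|\lesssim w^{a-i}$ for all $i\ge0$. Orders add under multiplication, and smooth functions of elements of $\cS^0$ belong to $\cS^0$. The set $\{w<h\}$ has measure $O(h^3)$. Hence $w^{-2}$ is integrable, and
\begin{equation}\label{eq:S2}
\cS^2\subset L^2(D;H^3(S)).
\end{equation}
We also fix a smooth function $\varrho$ with negative definite Hessian such that $D=\{\varrho>0\}$ and $\nabla\varrho\ne0$ on $\partial D$. One may take one minus the square of the Minkowski functional about an interior point, smoothed near that point.

\begin{lemma}\label{lem:exit}
\emph{(i)} We have $\tau\in\cS^1$ and $\tau-\tau_0\in\cS^2$, where
\[
\tau_0:=\one_{\rho<\rho_0}\,\chi(t)\,\kappa^{-1}\bigl(t+\sqrt{t^2+2\kappa\rho}\bigr).
\]
\emph{(ii)} The points $y_\lambda:=x-\lambda\tau(x,s)s$ satisfy, uniformly in $0\le\lambda<1$,
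\[
\varrho(y_\lambda)\lesssim w^2,\qquad|\nabla_s^i\log\varrho(y_\lambda)|\lesssim w^{-i}\quad(i\ge1).
\]
\end{lemma}
\begin{proof}
(i) A tangent line meets $\oD$ in a single point. By compactness, the line $x+\R s$ is therefore uniformly transversal to $\partial D$ wherever $w$ is bounded below. There, implicit differentiation bounds all $s$-derivatives of $\tau$. It remains to consider small $w$.

For small $\ell$, the signed distance from $x-\ell s$ to $\partial D$, taken positive inside, equals
\[
\rho+t\ell-\tfrac12\ell^2c(x,s,\ell),\qquad\text{with $c$ smooth and } c(b,s,0)=\kappa(b,s).
\]
Fix $(x,s_0)$ and let $w_0=w(x,s_0)$. Substitute $\ell=w_0\Lambda$ and $s=\exp_{s_0}(w_0\nu)$ with $|\nu|\le1/2$, so that $w\asymp w_0$. After division by $w_0^2$, the signed distance differs from the polynomial
\[
w_0^{-2}\rho+w_0^{-1}t\Lambda-\tfrac12\kappa\Lambda^2
\]
by $O(w_0)$, in every $C^i$-norm in $(\Lambda,\nu)$ on bounded sets. The coefficients of this polynomial are bounded in every $C^i$-norm in $\nu$. Both $\kappa$ and the discriminant $w_0^{-2}(t^2+2\kappa\rho)$ are $\asymp1$. By the implicit function theorem, the rescaled distance has two zeros that are $O(w_0)$-close to the two roots, in every $C^i$-norm in $\nu$. The line meets $\partial D$ exactly twice, so the larger zero is $\tau/w_0$. The larger root is $\tau_0/w_0$. Scaling back gives (i).

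(ii) Let $\tau':=\tau(x,-s)\in\cS^1$. The argument above also shows that $\tau+\tau'\asymp w$. The function $\ell\mapsto\varrho(x-\ell s)$ vanishes at $\tau$ and at $-\tau'$. Hence
\begin{equation}\label{eq:factor}
\varrho(y_\lambda)=(1-\lambda)\,\tau\,(\lambda\tau+\tau')\,c_\lambda,
\end{equation}
where $-c_\lambda$ is its second divided difference at $-\tau'$, $\lambda\tau$, $\tau$. This difference is half an average of the second derivative, so $c_\lambda\asymp1$ and $c_\lambda\in\cS^0$ uniformly in $\lambda$. In particular $\varrho(y_\lambda)\lesssim w^2$.

For positive $f$, consider the pointwise bounds $|\nabla_s^if|\lesssim fw^{-i}$, $i\ge1$. They are equivalent to $|\nabla_s^i\log f|\lesssim w^{-i}$, $i\ge1$, and they are preserved under products, quotients and positive linear combinations. They hold for $c_\lambda$. At each point they hold for the larger of $\tau$ and $\tau'$, which is $\asymp w$. They then hold for the smaller one too, because $\tau\tau'=\varrho(x)/c_0$. Now \eqref{eq:factor} gives the claim.
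\end{proof}

\begin{lemma}\label{lem:leading}
We have $\varphi\in\cS^1$ and $\varphi-\varphi_0\in L^2(D;H^3(S))$, where
\[
\varphi_0(x,s):=\one_{\rho<\rho_0}\,\chi(t)\,Q(b,s)\,\kappa^{-1}\sqrt{t^2+2\kappa\rho}.
\]
\end{lemma}
\begin{proof}
Write $Q=Q_0+Q_1$, where $Q_0\in C^\infty(\oD\times S)$ agrees with $Q$ on $\partial D\times S$. The factor $E(x,x-\ell s)$ is smooth in $(x,s,\ell)$ for $\ell\ge0$. Taylor's formula and Lemma~\ref{lem:exit}(i) therefore give $\cL Q_0-Q_0\tau\in\cS^2$.

All derivatives of $Q_1$ along admissible fields and in $s$ vanish on $\partial D\times S$. By Proposition~\ref{prop:regularity} they are $O(\varrho^{1/2})$. In the collar, this means that all derivatives of $Q_1$ in the coordinates $(b,\log\varrho,s)$ are $O(\varrho^{1/2})$. Outside the collar, $Q_1$ has bounded derivatives. The chain rule and Lemma~\ref{lem:exit} show that $Q_1(y_\lambda,s)\in\cS^1$ uniformly in $\lambda$. Thus
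\[
\cL Q_1=\tau\int_0^1E(x,y_\lambda)Q_1(y_\lambda,s)\,d\lambda\in\cS^2 .
\]
In the collar, $Q_0(x,s)-Q(b,s)$ and all its $s$-derivatives are $O(\rho)$. Altogether $\varphi-Q(b,s)\tau_0\in\cS^2$. Finally, $Q(b,s)\tau_0-\varphi_0$ has bounded $s$-derivatives of all orders. The claim follows from \eqref{eq:S2}.
\end{proof}

\subsection{Transforms of Funk type}
The function $\varphi_0$ becomes singular on the great sphere $s\cdot n(b)=0$, which contains $-s$ together with $s$. We therefore identify $L^2(S)$ with the $L^2$-sections of the rank-two bundle $\cE$ over $S/\{\pm1\}$ whose fiber consists of the pairs $(f(s),f(-s))$. Covectors at $s$ are identified with vectors $\zeta\in s^\perp$.

For a symbol $A(n,s,\eta)$ of H\"ormander class $S^a_{1,0}$ on $S\times S\times\R$, let $T_A:L^2(S,ds)\to L^2(S,dn)$ have the kernel
\[
\frac1{2\pi}\int_\R e^{i\eta\,s\cdot n}A(n,s,\eta)\,d\eta .
\]
For $A=1$ this is the Funk transform, whose treatment as a Fourier integral operator is well known; cf.\ \cite{G76}. We fix a linear quantization $\operatorname{Op}$ of symbols on $\cE$.

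\begin{lemma}\label{lem:funk}
Let $a<0$, and let $A\in S_{1,0}^a$ be real, even in $\eta$, and zero on a fixed neighborhood of $\eta=0$. Then $T_A^*T_A=\operatorname{Op}(\mathfrak p_A)+R_A$, where
\[
\mathfrak p_A(s,\zeta)=(2\pi)^{m-1}|\zeta|^{1-m}\sum_{n=\pm\zeta/|\zeta|}\mathbf A\mathbf A^T,\qquad
\mathbf A=\begin{pmatrix}A(n,s,|\zeta|)\\A(n,-s,|\zeta|)\end{pmatrix}.
\]
The norm of $R_A:L^2\to H^{m-2a}$ is bounded by the square of a continuous seminorm of $A$ in $S^a_{1,0}$.
\end{lemma}
\begin{proof}
The phase is nondegenerate, and $T_A$ is a Fourier integral operator of order $a-(m-1)/2$ with canonical relation
\[
\{(n,\eta s;\,s,-\eta n):s\cdot n=0,\ \eta\ne0\}.
\]
The covector $(n,\eta s)$ determines $s$ up to sign, so the kernel of $T_A^*T_A$ is smooth away from $s'=\pm s$. If $s$ is restricted to an open hemisphere and $\eta$ to one sign, the relation is the graph of an injective canonical transformation. The two signs of $\eta$ give disjoint images.

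We apply the composition theorem for canonical graphs \cite[\S\S25.2--25.3]{H}. For two such symbols $A$ and $A'$, it shows that $T_A^*T_{A'}$, localized on both sides to the same open hemisphere, is pseudodifferential of order $2a-m+1$. Its symbol is given by stationary phase up to a remainder of order $2a-m$. This remainder and the smooth parts of the kernel depend continuously and bilinearly on $(A,A')$.

The kernel of $T_A^*T_{A'}$ is
\[
(2\pi)^{-2}\iiint e^{-i\eta\,s\cdot n+i\eta's'\cdot n}A(n,s,\eta)A'(n,s',\eta')\,dn\,d\eta\,d\eta'.
\]
Let $s'$ be near $s$, and write $n=\mu s+\sqrt{1-\mu^2}\,n'$ with $n'\in S\cap s^\perp$. In the variables $(\mu,\eta)$ the phase is stationary at $\mu=0$, $\eta=\eta's\cdot s'$, with Hessian determinant $-1$. The leading term is therefore
\[
(2\pi)^{-1}\int_{S\cap s^\perp}\int_\R e^{i\eta'n'\cdot(s'-s)}A(n',s,\eta's\cdot s')A'(n',s',\eta')\,d\eta'\,dn'.
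\]
The substitution $\zeta=-\eta'n'$ covers $s^\perp$ twice, with $d\zeta=|\eta'|^{m-1}d\eta'dn'$. So the principal symbol is $(2\pi)^{m-1}|\zeta|^{1-m}\sum_{n=\pm\zeta/|\zeta|}(AA')(n,s,|\zeta|)$.

Composing $T_A$ with $f(s)\mapsto f(-s)$ replaces $A(n,s,\eta)$ by $A(n,-s,\eta)$. Hence this computation gives all four entries of $T_A^*T_A$ in a local trivialization of $\cE$.
\end{proof}

\subsection{The Weyl law}
For orthogonal $s,n\in S$, define the positive semidefinite $2\times2$ matrix
\begin{equation}\label{eq:MC}
M_{\rm c}(s,n):=\frac83(2\pi)^{m-1}\sum_{b\in\partial D:\ n(b)=\pm n}\frac{\mathbf Q(b,s)\mathbf Q(b,s)^T}{G(b)\,\kappa(b,s)^3},\qquad
\mathbf Q(b,s):=\begin{pmatrix}Q(b,s)\\Q(b,-s)\end{pmatrix}.
\end{equation}
The sum has two terms.

\begin{theorem}\label{thm:curved}
Let Assumption~\ref{ass} hold, let $D$ be smooth and uniformly convex, and let $p=2(d-1)/(d+4)$. Then
\[
\lim_{j\to\infty}j\,\sigma_j(\varphi)^p=W_{\rm c}:=\frac1{2m(2\pi)^m}\int_S\int_{S\cap s^\perp}\tr\bigl(M_{\rm c}(s,n)^{p/2}\bigr)\,dn\,ds .
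\]
The constant is positive unless $Q(b,s)=0$ for all $b\in\partial D$ and $s\perp n(b)$. Moreover,
\begin{equation}\label{eq:PNcurved}
\|\varphi-\Pi_N\varphi\|_{L^2(D\times S)}\lesssim N^{-5/2}.
\end{equation}
\end{theorem}
\begin{proof}
Since $1/p=1/2+5/(2m)$, kernels in $L^2(D;H^3(S))$ are negligible by Lemma~\ref{lem:elementary}(i). By Lemma~\ref{lem:leading} we may replace $\varphi$ by $\varphi_0$. We parametrize $\partial D$ by its normal $n\in S$, so that $dx=(1+O(\rho))\,G^{-1}d\rho\,dn$. Dropping the factor $1+O(\rho)$ amounts to changing $\varphi_0$ by an element of $\cS^2$. It thus suffices to study the kernel $G^{-1/2}\varphi_0$ with respect to the measure $d\rho\,dn\,ds$.

Let $\Theta(y):=yK_1(y)$, where $K_1$ is the modified Bessel function. Every $(y\partial_y)^i\Theta$ is bounded on $(0,\infty)$ and decays exponentially. By \cite[8.432.5 and 6.576.4]{GR}, for $a>0$,
\begin{equation}\label{eq:bessel}
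\int_\R e^{-i\eta t}\,\partial_t^2\sqrt{t^2+a^2}\,dt=2\Theta(a|\eta|),\qquad\int_0^\infty\Theta(y)^2y\,dy=\frac23 .
\end{equation}
Define $g$ by
\[
\sqrt{t^2+a^2}=-\frac1\pi\int_\R e^{i\eta t}\,\frac{1-\chi(\eta)}{\eta^2}\,\Theta(a|\eta|)\,d\eta+g(t,a).
\]
Then $g$ is even in $t$, and $\partial_t^2g=\pi^{-1}\int e^{i\eta t}\chi(\eta)\Theta(a|\eta|)\,d\eta$. Together with the defining formula at $t=0$, this shows that all derivatives $\partial_t^i(a\partial_a)^{i'}g$ are bounded for bounded $t$ and $a$. For $a=\sqrt{2\kappa\rho}$, the contribution of $g$ therefore has bounded $s$-derivatives of all orders and is negligible.

What remains is the operator $T$ with $(Tf)(\rho,\cdot)=T_{A_\rho}f$, where
\[
A_\rho(n,s,\eta):=-2\,\chi(s\cdot n)\,\frac{Q(b,s)}{G(b)^{1/2}\kappa}\,\frac{1-\chi(\eta)}{\eta^2}\,\Theta\bigl(\sqrt{2\kappa\rho}\,|\eta|\bigr).
\]
Since $|(y\partial_y)^i\Theta(y)|\lesssim y^{-3/4}$, the seminorms of $A_\rho$ in $S_{1,0}^{-11/4}$ are $O(\rho^{-3/8})$. Lemma~\ref{lem:funk} gives
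\[
T^*T=\int_0^{\rho_0}T_{A_\rho}^*T_{A_\rho}\,d\rho=\operatorname{Op}\Bigl(\int_0^{\rho_0}\mathfrak p_{A_\rho}\,d\rho\Bigr)+R,\qquad
\|R\|_{L^2\to H^{m+11/2}}\lesssim\int_0^{\rho_0}\rho^{-3/4}d\rho<\infty .
\]
Extending the integral of the symbols to $(0,\infty)$ changes it by a symbol of order $-\infty$. The function $\kappa$ is even in $s$, and by \eqref{eq:bessel}
\[
\int_0^\infty\Theta\bigl(\sqrt{2\kappa\rho}\,|\zeta|\bigr)^2d\rho=\frac2{3\kappa|\zeta|^2}.
\]
Hence $T^*T-R$ is a classical pseudodifferential operator on $\cE$ with principal symbol $M_{\rm c}(s,\zeta/|\zeta|)\,|\zeta|^{-m-5}$. As $p/2=m/(m+5)$, Lemma~\ref{lem:elementary}(i) gives $\Delta_{p/2}(R)=0$. The limit now follows from Theorem~\ref{thm:BS} and Lemma~\ref{lem:perturb}. The factor $1/2$ appears because $S$ covers $S/\{\pm1\}$ twice. The positivity criterion can be read off from \eqref{eq:MC}.

For \eqref{eq:PNcurved}, split $\varphi=\chi(Nw)\varphi+(1-\chi(Nw))\varphi$. Both parts lie in $\cS^1$ uniformly in $N$. The first has squared $L^2$-norm $O(N^{-5})$. The second has squared $L^2(D;H^3(S))$-norm $\lesssim\int_{w\gtrsim1/N}w^{-4}\lesssim N$, so its squared projection error is $O(N^{-6}\cdot N)$.
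\end{proof}

\begin{remark}
For the unit ball with $\sigma_t=k=0$ and $q=1$, the solution is $\varphi=\tau$. The theorem gives $\sigma_j\sim(32/3)^{1/2}j^{-3}$ for $d=2$ and $\sigma_j\sim(64\pi/3)^{1/2}(2j)^{-7/4}$ for $d=3$.
\end{remark}

\section{Singular values on simple polytopes}\label{sec:polytope}
In this section Assumption~\ref{ass} holds, $D$ is a simple polytope, and $p:=m/d<1$. The auxiliary notation of Section~\ref{sec:curved} is no longer in force. At a vertex $v$, let $\ee_1^v,\dots,\ee_d^v$ point along the outgoing edges, scaled so that $|\det(\ee^v_1,\dots,\ee^v_d)|=1$. Let $C_v$ be the open cone they generate. For $x\in D$ put
\[
\omega_v(x):=\frac{x-v}{|x-v|},\qquad\alpha_v(x):=|x-v|\,E(x,v)\,Q(v,\omega_v(x)).
\]
Choose a smooth partition of unity $(\theta_v)$ on $\oD$ such that $\theta_v$ vanishes near every facet that does not contain $v$. Then $\theta_v(v)=1$, and $\varphi=\sum_v\varphi_v$ with $\varphi_v:=\cL(\theta_vQ)$.

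\subsection{An angular system in logarithmic coordinates}
Fix a vertex $v$ and a sign vector $\varsigma\in\{\pm1\}^d$. For $t\in\R^d$ let
\[
z=z(t):=\sum_{i=1}^dz_i\ee_i^v,\qquad z_i:=\varsigma_ie^{t_i},\qquad u:=(t_1-t_d,\dots,t_m-t_d)\in\R^m .
\]
The direction $s=z/|z|$ depends only on $u$, and $u$ is a global coordinate on the corresponding spherical simplex. For fixed $v$, these $2^d$ simplices cover $S$ up to a null set. Comparing $dz=\prod_i|z_i|\,dt$ with polar coordinates gives
\begin{equation}\label{eq:J}
ds=J(u)\,du,\qquad J=|z|^{-d}\prod_{i=1}^d|z_i|\lesssim e^{-|u|_\infty}.
\end{equation}
We write $\varsigma=+$ if all signs are positive. In that case $u_v(x)$ denotes the coordinate of $\omega_v(x)$.

Take $0\le\psi\in C_c^\infty((-1,1)^m)$ whose translates $\psi_a:=\psi(\cdot-a)$, $a\in\Z^m$, sum to one. We abbreviate $|a|=|a|_\infty$. With $\square_a:=a+(-\pi,\pi)^m$, define
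\begin{equation}\label{eq:system}
h_{v,\varsigma,a,\xi}(s):=e^{|a|/2}\,\one_{\square_a}(u)\,e^{i\xi\cdot u},\qquad a,\xi\in\Z^m,
\end{equation}
extended by zero outside the simplex. By Parseval's identity and \eqref{eq:J},
\[
\sum_\xi|(f,h_{v,\varsigma,a,\xi})_{L^2(S)}|^2=(2\pi)^me^{|a|}\int_{\square_a}|f|^2J^2\,du\lesssim\int_{\square_a}|f|^2J\,du .
\]
The cubes have bounded overlap, so \eqref{eq:system} is a Bessel sequence. Expanding each $\psi_a\varphi_v$ in a Fourier series gives
\begin{equation}\label{eq:expansion}
\varphi=(2\pi)^{-m}\sum_{v,\varsigma,a,\xi}e^{-|a|/2}\,c_{v,\varsigma,a,\xi}\otimes h_{v,\varsigma,a,\xi},\qquad
c_{v,\varsigma,a,\xi}(x):=\int_{\R^m}\psi_a(u)\varphi_v(x,s)e^{-i\xi\cdot u}\,du .
\end{equation}
For $\xi\in\R^m$ we set
\[
\xi_d:=-(\xi_1+\dots+\xi_m),\qquad g(\xi):=\prod_{l=1}^d(1+i\xi_l)^{-1}.
\]

\begin{lemma}\label{lem:coefficients}
The coefficients in \eqref{eq:expansion} satisfy
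\[
c_{v,\varsigma,a,\xi}=g(\xi)\Bigl[(-1)^d\,\one_{\varsigma=+}\;\alpha_v\,\psi_a(u_v)\,e^{-i\xi\cdot u_v}+R_{v,\varsigma,a,\xi}\Bigr],
\]
where $|R_{v,\varsigma,a,\xi}|\lesssim e^{|a|/4}$ on $D$. For fixed $a$, we have $\|R_{v,\varsigma,a,\xi}\|_{L^2(D)}\to0$ as $\min_{l\le d}|\xi_l|\to\infty$.
\end{lemma}
\begin{proof}
Put $v=0$ and use coordinates with respect to the basis $(\ee_l^v)$. Extend $f:=\theta_vQ$ by zero to $\overline{C_v}\times S$. The commuting fields $y_l\partial_{y_l}$ become admissible after multiplication by a cutoff that equals $1$ near $\operatorname{supp}\theta_v$ and vanishes near the facets not containing $v$. Let $\emptyset\ne I\subset\{1,\dots,d\}$, and write $\partial_I=\prod_{l\in I}\partial_l$. By Proposition~\ref{prop:regularity}, the function $\prod_{l\in I}(y_l\partial_{y_l})\nabla_s^jf$ is $1/2$-H\"older in $y$. It vanishes on each face $y_l=0$ with $l\in I$, so it is $O(\min_{l\in I}y_l^{1/2})$. With $\gamma:=1/(2d)$ we obtain
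\begin{equation}\label{eq:mixed}
|\partial_I\nabla_s^jf(y,s)|\lesssim\prod_{l\in I}y_l^{\gamma-1}.
\end{equation}
These derivatives are continuous up to the faces $y_l=0$ with $l\notin I$.

Fix $x\in D$. Along a ray we have $\ell=|z|$ and $d\ell=|z|\,dt_d$. Moreover $\xi\cdot u=\sum_{l\le d}\xi_lt_l$. Hence
\[
c_{v,\varsigma,a,\xi}(x)=\int_{\{t:\ z_l<x_l\ \forall l\}}H(t)\,e^{-i\sum_l\xi_lt_l}\,dt,\qquad
H:=\psi_a(u)\,|z|\,E(x,x-z)\,f\bigl(x-z,\tfrac z{|z|}\bigr).
\]
The constraint reads $t_l<\log x_l$ if $\varsigma_l=1$, and it is void if $\varsigma_l=-1$. On the support of $H$ we have $|z|\lesssim1$ and $|z|\lesssim e^{2|a|}|z_l|$ for every $l$. Therefore
\[
|z|\lesssim|z|^{1/8}\lesssim e^{|a|/4}\prod_l|z_l|^{1/(8d)}.
\]
On this support, all $t$-derivatives of $\log|z|$, $z/|z|$, $\psi_a(u)$ and $E(x,x-z)$ of positive order are bounded. Thus \eqref{eq:mixed} gives
\[
|\partial_IH(t)|\lesssim e^{|a|/4}\,\one_{|z|\lesssim1}\prod_{l=1}^d|z_l|^{1/(8d)}\prod_{l\in I}\bigl(1+|z_l|(x_l-z_l)^{\gamma-1}\bigr).
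\]
In each variable, the corresponding factor is integrable with respect to $dt_l=d|z_l|/|z_l|$ over $\{|z_l|\lesssim1,\ z_l<x_l\}$, uniformly in $x$. We may therefore integrate by parts once in each variable, which yields
\[
\frac{c_{v,\varsigma,a,\xi}(x)}{g(\xi)}=\sum_{B\subset\{l:\,\varsigma_l=1\}}(-1)^{|B|}\int\Bigl[e^{-i\sum_l\xi_lt_l}\prod_{l\notin B}(1+\partial_{t_l})H\Bigr]_{t_l=\log x_l,\ l\in B}\ \prod_{l\notin B}dt_l .
\]
Every term is $O(e^{|a|/4})$. The term $B=\{1,\dots,d\}$ occurs only for $\varsigma=+$. It is an evaluation at $z=x$, and it equals the stated main term. Every other term is a unimodular factor times the Fourier transform of an integrable function, evaluated at $(\xi_l)_{l\notin B}$. By the Riemann--Lebesgue lemma it tends to zero for each $x$. By dominated convergence it tends to zero in $L^2(D)$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\Gamma_\delta:=\{\xi\in\R^m:\min_{l\le d}|\xi_l|\le\delta|\xi|\}$. Then $\#\{\xi\in\Z^m:|g(\xi)|>\lambda\}\lesssim\lambda^{-p}$ for all $\lambda>0$, and
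\[
\lim_{\delta\to0}\ \limsup_{\lambda\to0}\ \lambda^p\,\#\{\xi\in\Z^m\cap\Gamma_\delta:|g(\xi)|>\lambda\}=0 .
\]
\end{lemma}
\begin{proof}
Any $m$ of the forms $\xi_1,\dots,\xi_d$ are linearly independent. Those that vanish at a point of the unit sphere $\Sigma\subset\R^m$ can therefore be taken as some of the local coordinates on $\Sigma$. Since $p<1$, the function $\prod_l|\xi_l|^{-p}$ is integrable over $\Sigma$. For a cone $\Gamma$, polar coordinates give
\[
\Bigl|\Bigl\{\xi\in\Gamma:\prod_{l=1}^d|\xi_l|<\Lambda\Bigr\}\Bigr|=\frac{\Lambda^p}m\int_{\Gamma\cap\Sigma}\prod_{l=1}^d|\xi_l|^{-p}.
\]
The unit cube centered at a lattice point with $|g|>\lambda$ lies in $\{\prod_l|\xi_l|<C/\lambda\}$. For all but finitely many lattice points of $\Gamma_\delta$, this cube also lies in $\Gamma_{2\delta}$. Both claims follow.
\end{proof}

\subsection{The Weyl law}
For orthogonal $s,n\in S$, define
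\begin{equation}\label{eq:MP}
M_{\rm p}(s,n):=\sum_v\frac{Q(v,s)^2}{\prod_{l=1}^d(\ee_l^v\cdot n)^2}\int_0^{\tau(v,-s)}E(v+\ell s,v)^2\,\ell^{d+1}\,d\ell .
\end{equation}
Only vertices with $s\in\overline{C_v}$ contribute. The function $\prod_l|\ee_l^v\cdot n|^{-p}$ is integrable over the orthogonal pairs $(s,n)$, as one sees by integrating in $s$ first and using $p<1$.

\begin{theorem}\label{thm:polytope}
Let Assumption~\ref{ass} hold, let $D$ be a simple polytope, and let $p=(d-1)/d$. Then
\[
\lim_{j\to\infty}j\,\sigma_j(\varphi)^p=W_{\rm p}:=\frac1{m(2\pi)^m}\int_S\int_{S\cap s^\perp}M_{\rm p}(s,n)^{p/2}\,dn\,ds<\infty .
\]
The constant is positive unless $Q(v,\cdot)=0$ on $S\cap C_v$ for every vertex $v$. Moreover, the spaces
\begin{equation}\label{eq:spaces}
Y_\lambda:=\operatorname{span}\{h_{v,\varsigma,a,\xi}:e^{-|a|/4}|g(\xi)|>\lambda\},
\end{equation}
which depend only on $D$, satisfy
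\[
\dim Y_\lambda\lesssim\lambda^{-p},\qquad\operatorname{dist}_{L^2}\bigl(\varphi,L^2(D)\otimes Y_\lambda\bigr)\lesssim\lambda^{1-p/2}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:coefficients}, the spatial factors in \eqref{eq:expansion} have norms $\lesssim e^{-|a|/4}|g(\xi)|$. By Lemma~\ref{lem:count}, the number of these majorants that exceed $\lambda$ is $\lesssim\lambda^{-p}\sum_ae^{-p|a|/4}$. Lemma~\ref{lem:elementary}(ii) gives the assertions on $Y_\lambda$ and shows that $\Delta_p(\varphi)<\infty$. We compute the limit in three steps, using an approximation parameter $\delta\to0$.

\emph{Step 1: truncation.}
Choose $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ at distance greater than $\delta$ from $\partial D$. Choose a smooth even function $\beta:\R^m\to[0,1]$ that, for $|\xi|\ge1$, is homogeneous of degree zero, vanishes on $\Gamma_{\delta/2}$, and equals $1$ outside $\Gamma_\delta$. Let $\varphi_\delta$ be obtained from \eqref{eq:expansion} by replacing $c_{v,\varsigma,a,\xi}$ with
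\[
(-1)^d\,\one_{\varsigma=+}\,\one_{|a|\le1/\delta}\;\beta(\xi)g(\xi)\;\chi\,\alpha_v\,\psi_a(u_v)\,e^{-i\xi\cdot u_v}.
\]
We apply Lemma~\ref{lem:elementary}(ii) to $\varphi-\varphi_\delta$. For indices with $|a|>1/\delta$ or $\xi\in\Gamma_\delta$, we use the majorant $Ce^{-|a|/4}|g(\xi)|$. By Lemma~\ref{lem:count} and summability in $a$, their contribution to $\limsup\lambda^p\cN(\lambda)$ tends to zero with $\delta$. The remaining indices involve finitely many $a$, and for them $\min_l|\xi_l|\to\infty$ as $|\xi|\to\infty$. By Lemma~\ref{lem:coefficients}, their spatial factors have norms
\[
\lesssim e^{-|a|/2}\bigl(\|1-\chi\|_{L^2(D)}+o(1)\bigr)|g(\xi)|\qquad(|\xi|\to\infty).
\]
They contribute $O(\|1-\chi\|_{L^2(D)}^p)$. Hence $\Delta_p(\varphi-\varphi_\delta)\to0$ as $\delta\to0$.

\emph{Step 2: factorization.}
Define $U_v:L^2(S)\to L^2(D)$ by $U_vf:=\chi\alpha_v\,(f\circ\omega_v)$. In polar coordinates about $v$, the operator $U_v^*U_v$ is multiplication by the smooth function
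\[
\mu_v(s)=Q(v,s)^2\int_0^{\tau(v,-s)}\chi(v+\ell s)^2E(v+\ell s,v)^2\ell^{d+1}\,d\ell .
\]
In particular, $U_v$ is bounded uniformly in $\delta$. The part of $\varphi_\delta$ that belongs to $v$ is $U_v$ composed with the operator on $L^2(S)$ whose kernel, with output coordinate $u'$ and input coordinate $u$, is
\[
(-1)^d\sum_{|a|\le1/\delta}\psi_a(u')\,\one_{\square_a}(u)\,(2\pi)^{-m}\sum_{\xi\in\Z^m}\beta(\xi)g(\xi)e^{i\xi\cdot(u-u')}.
\]
The function $\beta g$ is a classical symbol of order $-d$, because $|\xi_l|\asymp|\xi|$ for large $\xi$ in its support. Its inverse Fourier transform is smooth away from the origin and decays rapidly with all derivatives.

On the support of the kernel, $|u-u'|_\infty<\pi+1<2\pi$. By Poisson summation, replacing the sum over $\xi$ by an integral therefore changes the kernel by a function with bounded $u'$-derivatives of all orders. The same is true if we replace $\one_{\square_a}$ by a smooth cutoff in $\square_a$ that equals $1$ near $\operatorname{supp}\psi_a$. Both changes are negligible by Lemma~\ref{lem:elementary}(i). Thus, up to a negligible operator,
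\[
\varphi_\delta=\sum_vU_vB_v,
\]
with classical pseudodifferential operators $B_v$ of order $-d$ on $S$.

At $s=\sum_ls_l\ee_l^v\in S\cap C_v$ we have $J=\prod_ls_l$. The covector $\xi\cdot du=\sum_l\xi_l\,dz_l/s_l$ corresponds to the vector $\zeta\in s^\perp$ with $\ee_l^v\cdot\zeta=\xi_l/s_l$. Hence the principal symbol of $B_v$ has modulus
\begin{equation}\label{eq:Bsymbol}
\frac{\beta_v\,J}{\prod_l|\xi_l|}=\frac{\beta_v(s,\zeta)}{\prod_l|\ee_l^v\cdot\zeta|},\qquad\beta_v:=\beta(\xi/|\xi|)\sum_{|a|\le1/\delta}\psi_a(u).
\end{equation}
Here $0\le\beta_v\le1$, and $\beta_v\to\one_{C_v}(s)$ almost everywhere as $\delta\to0$.

\emph{Step 3: decoupling of the vertices.}
Let $Z$ be the set of nonzero covectors $(s,\zeta)$ such that $\zeta\cdot(v-v')=0$ for some vertices $v\ne v'$. It is closed and conic, and it has measure zero. The map $\omega_v$ is a submersion and $\chi\alpha_v\in C_c^\infty(D)$, so the wavefront rules for pull-back and push-forward apply \cite[\S8.2]{H}. They give
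\begin{align*}
(x,\zeta)\in\operatorname{WF}(U_{v'}f)&\ \Longrightarrow\ \zeta\perp x-v',\\
(s,\zeta)\in\operatorname{WF}(U_v^*F)&\ \Longrightarrow\ (v+\ell s,\zeta)\in\operatorname{WF}(F)\text{ for some }\ell>0 .
\end{align*}
Since $\zeta\perp s$, we conclude that $\operatorname{WF}(U_v^*U_{v'}f)\subset Z$ for all $f\in L^2(S)$ and $v\ne v'$.

Let $P$ be a classical pseudodifferential operator of order zero whose microsupport is disjoint from $Z$. We choose its principal symbol with values in $[0,1]$ and equal to $1$ outside the $\delta$-neighborhood of $Z$ in $S^*S$. By Theorem~\ref{thm:BS}, \eqref{eq:Bsymbol} and the integrability of $\prod_l|\ee_l^v\cdot n|^{-p}$, we have $\Delta_p((I-P)B_v)\to0$ as $\delta\to0$. Hence the operator $T_\delta:=\sum_vU_vPB_v$ satisfies $\Delta_p(\varphi-T_\delta)\to0$.

For $v\ne v'$, the operator $P^*U_v^*U_{v'}$ maps $L^2(S)$ into $C^\infty(S)$. By the closed graph theorem it is bounded into every Sobolev space. So, up to an operator with $\Delta_{p/2}=0$,
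\[
T_\delta^*T_\delta=\sum_vB_v^*P^*\mu_vPB_v .
\]
This operator is classical of order $-2d$. On $S^*S$ its principal symbol lies between $0$ and $M_{\rm p}$, and it tends to $M_{\rm p}$ almost everywhere as $\delta\to0$. By Theorem~\ref{thm:BS} and dominated convergence, $\lim_jj\sigma_j(T_\delta)^p$ exists and tends to $W_{\rm p}$. Lemma~\ref{lem:perturb} now gives the limit for $\varphi$. The positivity criterion follows from \eqref{eq:MP}.
\end{proof}

The index sets in \eqref{eq:spaces} are hyperbolic crosses \cite{DTU18} with $d$ factors in $d-1$ variables. The extra factor is the reason why no logarithm appears in their cardinality.

\begin{remark}[Inflow data]
Both Weyl laws extend to inflow data given by a function $\varphi_{\rm in}\in C^\infty(\oD\times S)$. The kernel $\varphi_{\rm in}$ is negligible, and $\varphi-\varphi_{\rm in}$ solves a problem covered by Assumption~\ref{ass}. In \eqref{eq:MC} and \eqref{eq:MP}, one then takes $Q=q+\cK\varphi-\sigma_t\varphi_{\rm in}-s\cdot\nabla\varphi_{\rm in}$.
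\end{remark}

\subsection{Comparison with spherical harmonics}
Rays that graze a flat facet do not affect the leading term of the rank. They do slow down polynomial approximation.

\begin{proposition}\label{prop:PNpolytope}
In the setting of Theorem~\ref{thm:polytope}, let $Q>0$ on $\oD\times S$. Then
\[
\|\varphi-\Pi_N\varphi\|_{L^2(D\times S)}\gtrsim N^{-1}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:Q}, $\varphi\asymp\tau$. Fix a facet with inner unit normal $\nu$, and a closed ball $B$ in its relative interior. Let $x=b+y\nu$ with $b\in B$ and $0<y<\delta h$, and let $h<s\cdot\nu<2h$. Let $s'$ be the reflection of $s$ in $\nu^\perp$. For small $h$ we have $\tau(x,s)\le\delta$ and $\tau(x,s')\gtrsim1$. Fixing $\delta$ small, we obtain $\varphi(x,s')-\varphi(x,s)\ge c>0$.

Let $V_N$ be a smooth de la Vall\'ee Poussin mean on $S$. Its multipliers lie in $[0,1]$, equal $1$ up to degree $N$, and vanish beyond degree $2N$. These operators are uniformly bounded on $L^\infty(S)$ \cite[\S2.6]{DX13}. Bernstein's inequality on great circles gives $|V_N\varphi(x,s')-V_N\varphi(x,s)|\lesssim Nh$. This is at most $c/2$ if $h$ is a small multiple of $1/N$. Then $|\varphi-V_N\varphi|\ge c/4$ at $(x,s)$ or at $(x,s')$. The pairs $(x,s)$ under consideration form a set of measure $\asymp h^2$. Hence $\|\varphi-\Pi_N\varphi\|\ge\|\varphi-V_N\varphi\|\gtrsim h$.
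\end{proof}

\section{Consequences for low-rank methods}\label{sec:consequences}
\subsection{Optimal ranks}
Let $r_{\rm SH}(\e)$ be the rank of the first projection $\Pi_N$ with $\|\varphi-\Pi_N\varphi\|\le\e$.

\begin{corollary}\label{cor:rank}
Let Assumption~\ref{ass} hold and let $Q>0$ on $\oD\times S$; see Remark~\ref{rem:positive}. Let $D$ be as in Theorem~\ref{thm:curved} or Theorem~\ref{thm:polytope}, and let $p$ and $W$ be the exponent and the constant given there. Then, as $\e\to0$,
\[
r(\e)\sim\Bigl(\frac p{2-p}\Bigr)^{\frac p{2-p}}W^{\frac2{2-p}}\,\e^{-\frac{2p}{2-p}} .
\]
\emph{(i)} If $D$ is smooth and uniformly convex, then $r(\e)\asymp r_{\rm SH}(\e)\asymp\e^{-2(d-1)/5}$.

\noindent\emph{(ii)} If $D$ is a simple polytope, then $r(\e)\asymp\e^{-2(d-1)/(d+1)}$, whereas $r_{\rm SH}(\e)\gtrsim\e^{-(d-1)}$. A space $Y_\lambda$ of dimension $\lesssim r(\e)$ achieves the error $\e$.
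\end{corollary}
\begin{proof}
Summing $\sigma_j^2\sim(W/j)^{2/p}$ gives $\err_r(\varphi)^2\sim\frac p{2-p}W^{2/p}r^{1-2/p}$, which we solve for $r$. The other statements follow from $r(\e)\le r_{\rm SH}(\e)$, \eqref{eq:PNcurved}, Proposition~\ref{prop:PNpolytope} and Theorem~\ref{thm:polytope}.
\end{proof}

\begin{remark}[Even-parity energy norm]
The lower bounds carry over to the multidimensional form of the setting of \cite{BBS24}. Suppose that scattering is isotropic, $q$ is even in $s$, and $\sigma_t>0$ on $\oD$. The even part $u$ of $\varphi$ then satisfies $\varphi=u-\sigma_t^{-1}s\cdot\nabla u$. Let $u_r$ have rank $r$, with spatial factors in $H^1(D)$, and let
\[
\|u-u_r\|+\|\sigma_t^{-1}s\cdot\nabla(u-u_r)\|\le\e .
\]
The function $u_r-\sigma_t^{-1}s\cdot\nabla u_r$ has rank at most $(d+1)r$ and is $\e$-close to $\varphi$. Thus $r\ge r(\e)/(d+1)$. If $u_r$ is recovered from an iterate of rank $r'$ by a preconditioner with $r_P$ Kronecker terms, then $r_Pr'\ge r(\e)/(d+1)$. Under the hypotheses of Corollary~\ref{cor:rank}, these two ranks cannot both be polylogarithmic in $1/\e$.
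\end{remark}

\subsection{The diffusive scaling}
In an optically thick scatterer the solution is close to a function of $x$ alone. One might therefore expect the Weyl constant to be small. Whether it is depends on the boundary.

\begin{proposition}\label{prop:diffusive}
Let $\sigma_t=1/\Kn$, $k=1/(\Kn\,|S|)$ and $q=\Kn$, with Knudsen number $0<\Kn\le1$. If $D$ is smooth and uniformly convex, then $W_{\rm c}\asymp1$. If $D$ is a simple polytope, then $W_{\rm p}\lesssim\Kn^{(d+2)(d-1)/(2d)}$. In both cases $\|\varphi\|_{L^2}\asymp1$. The constants depend only on $D$.
\end{proposition}
\begin{proof}
Let $\langle\cdot\rangle$ denote the angular mean, so that $Q=\Kn+\langle\varphi\rangle/\Kn$. For a ball of center $c$ and radius $R$, the function
\[
\phi_{c,R}(x,s):=\tfrac12\bigl(R^2-|x-c|^2\bigr)+\Kn\,s\cdot(x-c)
\]
solves \eqref{eq:RTE}. It is nonpositive on the inflow boundary of the ball, and $\phi_{c,R}+\Kn\,R\ge0$ on the closed ball. The Neumann series is positive, so solutions depend monotonically on their inflow data. Hence $\varphi\ge\max\{\phi_{c,R},0\}$ on the ball if the ball lies in $D$. Likewise, $\varphi\le\phi_{c,R}+\Kn\,R$ on $D$ if the ball contains $D$. This proves $\|\varphi\|_{L^2}\asymp1$.

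If $D$ is smooth and uniformly convex, each $b\in\partial D$ is touched by an inscribed and a circumscribed ball of fixed radii $R_1$ and $R_2$. Letting $x\to b$ gives
\[
R_1\langle(s\cdot n(b))_+\rangle\le Q(b)\le1+R_2,
\]
so $W_{\rm c}\asymp1$. In a polytope, each vertex is touched by a circumscribed ball, so $0\le Q(v)\lesssim1$. The integral in \eqref{eq:MP} is at most $\int_0^\infty e^{-2\ell/\Kn}\ell^{d+1}d\ell\lesssim\Kn^{d+2}$, which gives the bound for $W_{\rm p}$.
\end{proof}

The limit $j\to\infty$ is taken at fixed $\Kn$ here. The proposition is therefore compatible with small ranks at a fixed tolerance as $\Kn\to0$.

\subsection{Rough media}
Algebraic growth of the rank requires neither smooth data nor convexity. The next result shows this, with an exponent that we do not claim to be sharp. The proof uses entrywise products of matrices, a familiar device for rank lower bounds; cf.\ \cite{A09}.

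\begin{proposition}\label{prop:rough}
Let $D$ be a bounded $C^2$ domain. Let $\sigma_t$, $k$ and $q$ be bounded and measurable, let \eqref{eq:subcritical} hold, and let $q\ge q_0>0$. Then $r(\e)\gtrsim\e^{-1/(2d+8)}$ for small $\e$.
\end{proposition}
\begin{proof}
The Neumann series still converges, and $q_0\le Q\lesssim1$. Hence $\varphi\asymp\tau$ almost everywhere. Let $b_0\in\partial D$ be farthest from the origin. The second fundamental form is positive definite near $b_0$, so the normal map is a local $C^1$ diffeomorphism there. We may assume $n(b_0)=(1,0,\dots,0)$.

Let $b$ be near $b_0$, let $x=b-\rho n(b)$ with $\rho$ small, and let $t=s\cdot n(b)$. If $t>0$, an interior tangent ball at $b$ shows that $\tau\gtrsim t$. If $t<0$ and $\rho/|t|$ is small, the tangent plane at $b$ shows that $\tau\le\rho/|t|$.

Fix a small $c_0>0$. For small $h$ and $1\le i,j\le L:=\lfloor c_0/h\rfloor$, put
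\[
n_j:=(\cos jh,\sin jh,0,\dots,0),\qquad s_i:=\bigl(-\sin((i-\tfrac12)h),\cos((i-\tfrac12)h),0,\dots,0\bigr).
\]
With $\delta>0$ to be chosen, define
\[
X_j:=\{b-\rho n(b):b\text{ near }b_0,\ |n(b)-n_j|<h/10,\ 0<\rho<\delta h^4\},\qquad S_i:=\{s:|s-s_i|<h/10\}.
\]
On $X_j\times S_i$ we have $t\ge h/5$ if $j=i$, and $t\le-h/5$ if $j<i$. The mean values $F_{ij}$ of $\varphi$ over $X_j\times S_i$ thus satisfy
\begin{equation}\label{eq:triangular}
|F_{ij}|\lesssim1,\qquad F_{ii}\gtrsim h,\qquad|F_{ij}|\lesssim\delta h^3\quad(j<i).
\end{equation}
Choose $h$ so that $\e=\delta^{3/2}h^{m+5}$. Let $F'$ be the matrix of mean values of a best approximation of rank $r=r(\e)$. Since $|X_j\times S_i|\gtrsim\delta h^{2m+4}$, we have $|F_{ij}-F'_{ij}|\lesssim\delta h^3$. So $F'$ also satisfies \eqref{eq:triangular}, and it has rank at most $r$.

The matrix $(F'_{ij}F'_{ji})$ has rank at most $r^2$. Its diagonal entries are $\gtrsim h^2$, and its off-diagonal absolute row sums are $\lesssim L\delta h^3\lesssim\delta h^2$. For a sufficiently small fixed $\delta$ it is strictly diagonally dominant, hence invertible. Therefore $r^2\ge L\gtrsim\e^{-1/(d+4)}$.
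\end{proof}

\section{Conclusions and possible extensions}\label{sec:conclusion}
For smooth data and a positive source, we have determined the asymptotic space--angle rank of the stationary RTE on smooth uniformly convex domains and on simple polytopes. In both cases the singular values decay algebraically, at a rate set by the boundary. On the smooth domains, adapting the angular basis saves at most a constant factor over spherical harmonics as $\e\to0$. On polytopes it improves the order, and the improved order is attained by the fixed spaces \eqref{eq:spaces}.

Several questions are not settled here. Our asymptotics concern the $L^2$-norm, and for the energy norm we obtain only lower bounds. We have no remainder estimate, so the results do not say at which tolerance the asymptotic regime begins. Non-simple vertices, material interfaces and X--Y geometry, where $x\in\R^2$ but $s$ ranges over the sphere in $\R^3$, lie outside the two Weyl laws. Finally, the spaces \eqref{eq:spaces} give an approximation result. Building a stable and efficient solver on them is a separate task.

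\end{document}
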